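\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\He}{\mathrm H}
\newcommand{\Lt}{{\mathbb L^2}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Confidence regions on the probability simplex\\
for unknown contamination rate and sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study confidence regions for an $s$-sparse distribution on $k$ symbols
when each of $n$ units reports $m$ draws and a fraction $\eps$ of the units
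are outliers. Bateni and Dalalyan constructed regions for known $\eps$ and
$s$, and asked whether this knowledge is needed. We answer their question.
In the five contamination models they describe, a region that is not given
$\eps$ cannot shrink to a point as $n$ grows, with one exception: parameter
contamination with at least two draws per unit. In that case we determine the
smallest possible diameter, up to universal constants, in the
total-variation, Hellinger and $\mathbb L^2$ distances. For bounded $m$ it is,
in each distance, the square root of the minimax rate of estimation. For
general $m$ it contains a logarithm, which involves the dimension for the
Hellinger distance but not for the other two. Not knowing $s$ costs nothing.
The method extends to any finite family of events. It also gives the optimal
adaptive diameter and the minimax rate in the multivariate Gaussian
mean-shift model.
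\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that each of $n$ units reports $m$ symbols from $\{1,\dots,k\}$, so
that its vector of frequencies is a point of the probability simplex
$\Delta^{k-1}$. The symbols of an inlier are independent draws from an unknown
$\theta\in\Delta^{k-1}$ with at most $s$ non-zero entries. At most $\eps n$
units are outliers. We measure errors by
\[
d_\TV(\theta,\theta')=\tfrac12\|\theta-\theta'\|_1,\qquad
d_\He(\theta,\theta')=\|\sqrt\theta-\sqrt{\theta'}\|_2,\qquad
d_\Lt(\theta,\theta')=\|\theta-\theta'\|_2 .
\]
For one observation per unit, Bateni and Dalalyan \cite{BD} showed that the
minimax rates in these three distances are, respectively,
\begin{equation}\label{eq:BD}
(s/n)^{1/2}+\eps,\qquad (s/n)^{1/2}+\eps^{1/2},\qquad (1/n)^{1/2}+\eps .
\end{equation}
The sample mean attains these rates without using $\eps$ or $s$. The radii of
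their confidence regions, however, are functions of $\eps$ and $s$, and they
left the case of unknown $\eps$ and $s$ open. This is the case met in practice.
An auditor who samples ballots in each constituency does not know how many
constituencies are rigged, and would like to report a small margin of error
when few of them are. We split the problem into three questions.
\begin{description}
\item[Q1.] Under which kinds of contamination can a valid region shrink to a
point on clean data, without being told that the data are clean?
\item[Q2.] When it can, what is the smallest possible diameter?
\item[Q3.] Is there a further price for not knowing $s$?
\end{description}

The answer to Q1 is short. For fixed $m$, such regions exist in only one of
the five models listed in \cite{BD}, parameter contamination, and only if
$m\ge2$. Our main result is the answer to Q2. Put
\[
L=\min\{m,\log(e+n\eps^2)\},\qquad \ell=\min\{m,\log(e+n\eps/s)\}.
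\]
We show that the optimal diameters are of order
\begin{equation}\label{eq:rates}
\begin{aligned}
r_\TV&=m^{-1/2}\big\{(s/n)^{1/4}+\eps^{1/2}L^{-1/2}\big\},\\
r_\He&=m^{-1/2}\big\{(s/n)^{1/4}+\eps^{1/4}\ell^{-1/2}\big\},\\
r_\Lt&=m^{-1/2}\big\{(1/n)^{1/4}+\eps^{1/2}L^{-1/2}\big\}.
\end{aligned}
\end{equation}
For bounded $m\ge 2$ these are the square roots of \eqref{eq:BD}. Our regions
use neither $\eps$ nor $s$, while our lower bounds hold even for known $s$. The
answer to Q3 is therefore negative.

Section~\ref{sec:models} defines the models and treats the impossible cases.
Section~\ref{sec:prior} discusses earlier work. The main theorems are in
Section~\ref{sec:main}, and Section~\ref{sec:gauss} applies them to Gaussian
data. Section~\ref{sec:sum} concludes. All proofs are in the appendix.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to
universal constants, and $C$ for a universal constant that may change from line
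to line. The symbol $\eps_0\le 1/16$ denotes a sufficiently small positive
universal constant. We write $q(f)=\int f\,dq$. Procedures may be randomized.

\section{Models of contamination and honest regions}\label{sec:models}

\subsection{Parameter contamination and the other models}

Under \emph{parameter contamination} (PC) at rate $\eps$, the units are
independent, unit $i$ reports $m$ independent draws from some
$q_i\in\Delta^{k-1}$, and $q_i=\theta$ for all but at most $\eps n$ indices.
The other $q_i$ are arbitrary. This describes the audit above: the contents of
a ballot box may have been altered in any way, but the auditor does the
sampling. It also describes users or laboratories that sample correctly from
the wrong population.

The other models of \cite{BD} are Huber's contamination, its version with a
deterministic set of outliers, oblivious contamination and adversarial
contamination. We need only one property of them. Each allows the outlying
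units to report independent $m$-tuples from an arbitrary common law on
$\{1,\dots,k\}^m$. When $m=1$, PC allows this too.

\subsection{Honest regions}

Fix a model of contamination. A region $\hat{\mathcal C}\subset\Delta^{k-1}$ is
\emph{honest} if it contains $\theta$ with probability at least $0.9$, for every
$\theta$ and every contamination at rate at most $1/8$. For
$\square\in\{\TV,\He,\Lt\}$, let $\mathfrak D_\square(n,m,k,s,\eps)$ be the
infimum of the numbers $r$ for which some honest region satisfies
\[
\Pb\big(\operatorname{diam}_\square\hat{\mathcal C}\le r\big)\ge0.9
\]
for every $s$-sparse $\theta$ and every contamination at rate $\eps$. Thus the
region must be valid under heavy contamination, and small under the
contamination that is actually present.

\begin{proposition}\label{prop:imp}
Consider PC with $m=1$, or any of the other four models with any $m$. Then
$\mathfrak D_\square(n,m,k,2,0)\gtrsim1/m$ for all $n$, all $k\ge2$ and each of
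the three distances.
\hfill\emph{(Proof in Appendix~\ref{app:imp}.)}
\end{proposition}

The setting of \cite{BD} contains the case $m=1$, so their question, taken
literally, has a negative answer. From now on the model is PC and $m\ge2$.

\section{Prior work}\label{sec:prior}

Confidence sets often adapt less well than estimators; see Low \cite{Low}. For
an unknown rate of Huber contamination, this was quantified by Luo and Gao
\cite{LG} for location families and by Cho, Luo and Gao \cite{CLG} for a
binomial proportion. Proposition~\ref{prop:imp} is an instance of their
argument. Diakonikolas, Gao, Kane and Luo \cite{DGKL} study adaptive robust
confidence sets in high dimension.

For Gaussian data, PC is known as mean-shift contamination, or Efron's
two-groups model. Kotekal and Gao \cite{KG} found the minimax rate for a scalar
mean. The closest work to ours is that of Wang, Chai and Gao \cite{WCG}, who
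found the optimal length of an interval for a scalar mean when $\eps$ is
unknown. The statistics of our Lemma~\ref{lem:fourier} are discrete analogues
of the Fourier statistics used in this line of work. Diakonikolas, Iakovidis,
Kane and Pittas \cite{DIKP} gave a polynomial-time multivariate estimator with
nearly optimal sample size at a constant contamination rate. From them we take
the plan of reducing the dimension before using high frequencies. Their
reduction rests on Gaussian weights and eigenspaces. Ours is a different
argument, which needs no Euclidean structure and loses no logarithm.

Estimation of a discrete distribution from batches, some of which are
arbitrary, was studied in \cite{QV,CLM,JO}. The rate in total variation is
$m^{-1/2}\{(k/n)^{1/2}+\eps\}$. The use of repeated draws to learn about a
population of parameters appears in \cite{TKV}.

We also borrow several tools. Lemma~\ref{lem:amp} rewrites, in terms of
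polynomials, an idea from the quantum mean estimator of Kothari and O'Donnell
\cite{KO}. Lemma~\ref{lem:energy} is an energy-increment argument in the style
of \cite{FK}. Pairwise tests on a Hellinger net are due to Le Cam and Birg\'e
\cite{LC}. The lower bounds use Ingster's second-moment method \cite{IS} and
the duality between moment matching and polynomial inequalities \cite{WY}.

\section{Optimal confidence regions on the sparse simplex}\label{sec:main}

\subsection{Upper bounds}

\begin{theorem}\label{thm:up}
Let $m\ge2$. For each $\square\in\{\TV,\He,\Lt\}$ there is an honest region
$\hat{\mathcal C}$, which uses neither $s$ nor $\eps$, with the following
property. If $\theta$ is $s$-sparse with $3\le s\le\min(k,n)$, and the rate of
parameter contamination is $\eps\le\eps_0$, then
$\operatorname{diam}_\square\hat{\mathcal C}\lesssim r_\square$ with probability
at least $0.9$.
\hfill\emph{(Proof in Appendix~\ref{app:up}.)}
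\end{theorem}

The theorem also applies when a unit reports $m$ independent points of the
simplex with mean $q_i$, since one can draw a symbol from each point.

The role of the second draw is easy to see. For a set $A$ and a number $c$, two
draws $X,X'$ of unit $i$ satisfy
\begin{equation}\label{eq:two}
\E\big[(\one_A(X)-c)(\one_A(X')-c)\big]=(q_i(A)-c)^2\ge0 .
\end{equation}
Outliers cannot cancel the contribution of the inliers to the average of these
products. A small average therefore certifies that $\theta(A)$ is close to $c$,
whatever $\eps$ is.

This is enough for total variation when $m$ is bounded. To gain the factor
$L^{-1/2}$ we use statistics of magnitude $e^{CL}$. A union bound over all $2^s$
sets would then give only $\log(e+n\eps^2/s)$ in the definition of $L$. We remove
the dimension as follows. A filter, learned by a no-regret algorithm, discards
some of the units. As seen by the remaining units, the $2^s$ sets fall into
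$\exp(CL^4)$ clusters, and the large statistics are needed for only one set in
each cluster. The filter looks at draws that are not used afterwards, so it
creates no bias.

\subsection{Lower bounds}

\begin{theorem}\label{thm:low}
Let $m\ge2$, $3\le s\le\min(k,n)$ and $\eps\le\eps_0$. Under parameter
contamination, $\mathfrak D_\square(n,m,k,s,\eps)\gtrsim r_\square$ for each
$\square\in\{\TV,\He,\Lt\}$. This remains true if honesty is required only for
$s$-sparse parameters.
\hfill\emph{(Proof in Appendix~\ref{app:low}.)}
\end{theorem}

Hence $\mathfrak D_\square\asymp r_\square$. In particular, the dimension cannot
be removed from the logarithm in $r_\He$. The least favorable outliers for this
distance put extra mass on a few rare symbols, and they hide a change in the
probabilities of all the rare symbols at once.

\subsection{Arbitrary finite families of events}

The bounds for $\TV$ and $\Lt$ come from a result in which the simplex plays no
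role. Let $\theta,q_1,\dots,q_n$ be laws on any measurable space, and call unit
$i$ an outlier if $q_i\ne\theta$. Let $\cA$ be a family of at most $2^d$ events,
$d\ge1$. For $c\in[0,1]^\cA$ write
$\|c-\theta\|=\max_{A\in\cA}|c_A-\theta(A)|$.

\begin{theorem}\label{thm:gen}
Let $m\ge2$. There are statistics $\hat c$ and $\hat r$, which do not use
$\eps$, such that each of the following holds with probability at least
$1-10^{-3}d^{-2}$.
\begin{enumerate}
\item[(a)] If there are at most $n/4$ outliers, then
$\|\hat c-\theta\|\le\hat r$.
\item[(b)] If there are at most $\eps n$ outliers and $\eps\le\eps_0$, then
\[
\hat r\lesssim m^{-1/2}\big\{(d/n)^{1/2}+(d/n)^{1/4}+(\eps/L)^{1/2}\big\}.
\]
\end{enumerate}
\hfill\emph{(Proof in Appendix~\ref{app:gen}.)}
\end{theorem}

For example, this gives simultaneous intervals for the error probabilities of
$2^d$ classifiers when an unknown fraction of the data sources have the wrong
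distribution.

\section{Illustration on the Gaussian model}\label{sec:gauss}

Let $X_i\sim\mathcal N(\mu_i,I_d)$ be independent, with $\mu_i=\mu$ for all but
at most $\eps n$ indices. Define the optimal Euclidean diameter $\mathfrak D$ of
an honest region for $\mu$ as in Section~\ref{sec:models}. Let $\mathfrak R$ be
the smallest Euclidean error that an estimator, given $\eps$, can guarantee with
probability $0.9$. A Gaussian vector can be split into any number of independent
draws, so Theorem~\ref{thm:gen} applies.

\begin{theorem}\label{thm:gauss}
For $1\le d\le n$ and $\eps\le\eps_0$,
\[
\mathfrak D\asymp\Big(\frac dn\Big)^{1/4}
+\Big(\frac{\eps}{\log(e+n\eps^2)}\Big)^{1/2},
\qquad
\mathfrak R\asymp\Big(\frac dn\Big)^{1/2}+\eps^{1/2}\,\mathfrak D .
\]
\hfill\emph{(Proof in Appendix~\ref{app:gauss}.)}
\end{theorem}

For $d=1$ these two rates are due to \cite{WCG} and \cite{KG}. In higher
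dimension $\mathfrak R$ contains the term $\eps^{1/2}(d/n)^{1/4}$, the geometric
mean of the parametric rate and of the bias under Huber contamination. This term
never dominates when $d=1$, and it is hidden by the logarithmic factors in
\cite{DIKP}.

\section{Summary and conclusion}\label{sec:sum}

With one draw per unit, an honest region cannot adapt to the contamination rate.
With two draws and parameter contamination it can, at the price of a square root
in each of the three distances. We have determined the optimal diameter for
every number of draws, and shown that adaptation to sparsity is free.

Two limitations should be noted. Coverage holds up to the rate $1/8$, but the
diameter bounds are proved only for $\eps\le\eps_0$, and we have not optimized
any constant. Also, our procedures search over exponentially many sets. We do
not know whether the diameters \eqref{eq:rates} can be attained in polynomial
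time.

\appendix

\section{Proof of the impossibility result}\label{app:imp}

The following reduction is used for all lower bounds on diameters.

\begin{lemma}\label{lem:red}
Let $\theta_0$ be $s$-sparse, and let $\theta_v$, for a random index $v$, be at
distance at least $\varrho$ from $\theta_0$. Let $P_0$ be the law of a unit that
is an inlier from $\theta_0$, except with probability at most $\eps/100$, where
$\eps\le1/8$. Let $P_v$ be the law of a unit that is an inlier from $\theta_v$,
except with probability at most $1/800$. In both cases the outliers are of the
kind the model allows, with possibly random parameters. If
$d_\TV(P_0^{\otimes n},\E_vP_v^{\otimes n})\le1/2$, then $\mathfrak D\ge\varrho$.
\end{lemma}

\begin{proof}
By Markov's inequality, the number of outliers exceeds $\eps n$ under
$P_0^{\otimes n}$, or $n/8$ under $P_v^{\otimes n}$, with probability at most
$0.01$. Condition on the set of outliers and on their parameters. (In Huber's
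model no conditioning is needed.) If $\mathfrak D<\varrho$, some honest region
lies in the open ball of radius $\varrho$ about $\theta_0$ with probability at
least $0.79$ under $P_0^{\otimes n}$. By honesty this event has probability at
most $0.11$ under each $P_v^{\otimes n}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:imp}]
Let $p=1/800$, $\theta_0=(\frac12,\frac12)$ and
$\theta_1=\frac12(1+\frac pm,1-\frac pm)$. Then
$(1-p)\theta_1^{\otimes m}\le(1-p)e^p\theta_0^{\otimes m}\le\theta_0^{\otimes m}$.
Hence $\theta_0^{\otimes m}=(1-p)\theta_1^{\otimes m}+pQ$ for some law $Q$, and
Lemma~\ref{lem:red} applies with $P_0=P_1$.
\end{proof}

\section{Upper bounds for a finite family of events}\label{app:gen}

\subsection{Three lemmas}

A \emph{block} consists of $b$ independent draws from a law $q$. Given three
independent blocks $X,X',X''$, a function $|g|\le1$ and $t\in[0,1]$, put
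\[
\varphi_t(g)=\prod_{a=1}^b\big(1+\ii tg(X_a)\big)\big(1-t^2g(X_a')g(X_a'')\big),
\qquad
\chi_t(g)=\int_0^1\big(1-\Re\varphi_{ut}(g)\big)\,du .
\]
Both are bounded in modulus by $1+e^{3bt^2/2}$. Their means are $\Phi(tq(g))$
and $\Psi(tq(g))$, where
\[
\Phi(z)=\big((1+\ii z)(1-z^2)\big)^b,\qquad
\Psi(z)=\int_0^1(1-\Re\Phi(uz))\,du .
\]

\begin{lemma}\label{lem:fourier}
For $z\in[-1,1]$ we have
$\min(1,b^2z^2)\lesssim\Psi(z)\le2\min(1,b^2z^2)$, and
\[
|\Im\Phi(z)-bz|\le2b^2z^2,\qquad
|\Im\Phi(z)|\le\min(1,b|z|)\lesssim\Psi(z)^{1/2}.
\]
\end{lemma}

\begin{proof}
The number $w=(1+\ii z)(1-z^2)$ satisfies $|w|\le1$, $|w-1|\le|z|$ and
$|w-1-\ii z|\le\sqrt2z^2$. Hence $|\Phi(z)|\le1$, $|\Phi(z)-1|\le b|z|$ and
$|\Phi(z)-1-\ii bz|\le\binom b2z^2+\sqrt2bz^2\le2b^2z^2$. It remains to bound
the even function $\Psi$ from below. We have
$\Re\Phi(x)\le(\cos(b\arctan x))_+$. For $z>0$, the substitution $y=b\arctan x$
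gives
\[
\Psi(z)\ge\frac1{bz}\int_0^{\pi bz/4}\big(1-(\cos y)_+\big)dy
\gtrsim\min(1,b^2z^2).\qedhere
\]
\end{proof}

For a kernel $K$ write $\|K\|_q^2=\iint K^2\,dq\,dq$.

\begin{lemma}[Filter]\label{lem:filter}
Let $K$ be a positive semidefinite kernel with $|K|\le1$, and let $\gamma\ge1$.
From four independent blocks $X^1,\dots,X^4$ with law $q$, compute
\[
U=\sum_{a,a'}K(X^1_a,X^2_{a'}),\quad V=\sum_{a,a'}K(X^3_a,X^4_{a'})^2,\quad
W=\one\{U\le20\gamma,\ V\le400\gamma^2\}.
\]
Put $\lambda=b^2\iint K\,dq\,dq$ and $h=b\|K\|_q$. Then
$\lambda\,\Pb(W=1)\le520\gamma$ for every $q$. If $\lambda\le\gamma$ and
$h\le2\gamma$, then $\Pb(W=1)\ge0.9$.
\end{lemma}

\begin{proof}
As an operator on $L^2(q)$, $K$ is positive semidefinite with norm at most
$h/b$. So $\|K\one\|^2\le(h/b)\langle\one,K\one\rangle=h\lambda/b^3$, and
\[
\E U=\lambda,\qquad
\operatorname{Var}U\le b^2\|K\|_q^2+2b^3\|K\one\|^2\le h^2+2h\lambda .
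\]
The pointwise square of $K$ is also positive semidefinite, and it is at most
$|K|$. The same argument gives $\E V=h^2$ and $\operatorname{Var}V\le h^2+2h^3$.

Let $\Gamma=20\gamma$. We claim that
\[
\lambda\,\Pb(U\le\Gamma)\le2\Gamma+12h,\qquad h\,\Pb(V\le\Gamma^2)\le2\Gamma .
\]
The first claim is trivial if $\lambda\le\max(2\Gamma,h)$. Otherwise Chebyshev's
inequality bounds the probability by $12h/\lambda$. The second is trivial if
$h\le2\Gamma$. Otherwise the probability is at most $6/h$. Since $U$ and $V$ are
independent, $\lambda\Pb(W=1)\le26\Gamma$.

If $\lambda\le\gamma$ and $h\le2\gamma$, then $\E U^2\le9\gamma^2$ and
$\E V\le4\gamma^2$, so $\Pb(W=0)\le13/400$.
\end{proof}

\begin{lemma}\label{lem:energy}
Let $(f_A)_{A\in\cN}$ be a finite family in the unit ball of a Hilbert space,
with $\log_2|\cN|>4/\tau^4$. There is $I\subset\cN$ with $|I|\ge2$ such that, for
$A$ uniform on $I$, the covariance operator of $f_A$ has norm at most $\tau^2$.
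\end{lemma}

\begin{proof}
Let $\bar f_I$ be the mean over $I$. Choose a non-empty $I$ maximizing
$F(I)=\|\bar f_I\|^2+(\tau^4/4)\log_2|I|$. Since $F(\cN)>1$, the set $I$ is not a
singleton. Suppose that $Y=\langle f_A-\bar f_I,e\rangle$ has $\E Y^2>\tau^2$
for a unit vector $e$. As $|Y|\le2$, we get $\E|Y|>\tau^2/2$. Split $I$ into
$I_+=\{Y>0\}$ and $I_-=\{Y\le0\}$, with proportions $p_\pm$. Then
\[
\sum_\pm p_\pm\|\bar f_{I_\pm}\|^2\ge\|\bar f_I\|^2+(\E|Y|)^2,\qquad
\sum_\pm p_\pm\log_2|I_\pm|\ge\log_2|I|-1 .
\]
Thus $\sum_\pm p_\pm F(I_\pm)>F(I)$, a contradiction.
\end{proof}

\subsection{One round of certification}

\begin{lemma}\label{lem:round}
There are universal constants $C_0,C_2$ with the following property. Let
$\eps\le\eps_0$, $\tau\in(0,1]$ and $\gamma=b\tau\ge1$, and assume that
\begin{equation}\label{eq:R}
R:=n\eps^2\tau^2\ge\max\{C_0d,\ e^{C_0/\tau}\}.
\end{equation}
From a fixed $c\in[0,1]^\cA$ and $11b$ draws per unit, one can compute a
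decision (accept or not) and a vector $c'\in[0,1]^\cA$ such that the following
holds outside an event of probability $R^{-3}$.
\begin{enumerate}
\item[(a)] If there are at most $n/4$ outliers and $c$ is accepted, then
$\|c-\theta\|\le C_2(\eps\tau/b)^{1/2}$.
\item[(b)] If there are at most $\eps n$ outliers and
$\|c-\theta\|\le(\eps\tau/b)^{1/2}$, then $c$ is accepted and
$\|c'-\theta\|\le C_2\,\eps(\tau/b)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Number the blocks of each unit $0,\dots,10$. Put
\[
f_A=\one_A-c_A,\qquad g_{AB}=(f_A-f_B)/2,\qquad t=b^{-1/2},\qquad
t'=\gamma^{-1/2}.
\]
A law $\nu$ on $\cA^2$ defines a random function $g=g_{AB}$ and a kernel
$K_\nu(x,y)=\E_\nu[g(x)g(y)]$. Let $\hat p$ be the empirical law of the $n$ first
draws of the blocks numbered $0$. The set
\[
\cV=\{\nu:\|K_\nu\|_{\hat p}\le\tau\}
\]
is convex and compact, and it contains the point masses at the pairs $(A,A)$.

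Process the units in order. Having chosen $\nu_i\in\cV$, compute the filter $W_i$
of Lemma~\ref{lem:filter} for $K_{\nu_i}$ from blocks 1--4 of unit $i$. From its
blocks 5--7 compute the gains
\[
G_i(A,B)=W_i\,\chi_{t,i}(g_{AB})\in[-6,6],
\]
and write $G_i(\nu)$ for their mean under $\nu$. The law $\nu_i$ is chosen to
maximize $\sum_{j<i}G_j(\nu)+(n/d)^{1/2}\operatorname{Ent}(\nu)$ over $\cV$, where
$\operatorname{Ent}$ is the Shannon entropy. Put $\hat Q=\frac1n\sum_iG_i$. The
negative entropy is $1$-strongly convex for the $\ell_1$ norm and has range at
most $\log4^d$. The regret bound for the regularized leader
\cite[Theorem 2.11]{SS} therefore gives, for every sequence of gains,
\begin{equation}\label{eq:regret}
\hat M:=\max_{\nu\in\cV}\hat Q(\nu)\le\frac1n\sum_iG_i(\nu_i)+C(d/n)^{1/2}.
\end{equation}

The function $\hat Q$ is symmetric and vanishes on the diagonal, so $\hat M\ge0$.
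Let $\cN\subset\cA$ be a maximal family whose distinct members satisfy
$\hat Q(A,B)>2\hat M$. By maximality, each $A\in\cA$ has a representative
$A'\in\cN$ with
\begin{equation}\label{eq:rep}
\hat Q(A,A')\le2\hat M,\qquad f_A=f_{A'}+2g_{AA'} .
\end{equation}
We claim that $\log_2|\cN|\le4/\tau^4$. Otherwise apply Lemma~\ref{lem:energy} in
$L^2(\hat p)$, and let $\nu$ be uniform on $I\times I$. Then $K_\nu$ is the kernel
of half the covariance operator. That operator has norm at most $\tau^2$ and
trace at most $1$, so its Hilbert--Schmidt norm is at most $\tau$, and
$\nu\in\cV$. But $\nu$ puts mass at least $1/2$ off the diagonal, so
$\hat Q(\nu)>\hat M$. This contradiction proves the claim.

For $A\in\cN$, let $\bar\chi(A)$ and $\bar\varphi(A)$ be the averages over all
units of $\chi_{t'}(f_A)$ and $\varphi_{t'}(f_A)$, computed from blocks 8--10. With
a constant $C_1$ fixed below, accept if
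\[
\sum_iW_i\ge n/2,\qquad \hat M\le C_1\eps\tau,\qquad
\max_{A\in\cN}\bar\chi(A)\le C_1\eps .
\]
On acceptance, let $c'_A$ be the projection on $[0,1]$ of
\begin{equation}\label{eq:update}
c_A+\frac{\Im\bar\varphi(A')}{bt'}
+\frac{2\sum_iW_i\Im\varphi_{t,i}(g_{AA'})}{bt\sum_iW_i}.
\end{equation}
Otherwise put $c'=c$.

\emph{Concentration.} We use four events.
\begin{enumerate}
\item[(E1)] For every $g=g_{AB}$, the averages $\frac1n\sum_iW_i\chi_{t,i}(g)$ and
$\frac1n\sum_iW_i\Im\varphi_{t,i}(g)$ are within $\eps\tau$ of
$\frac1n\sum_iW_i\Psi(tq_i(g))$ and $\frac1n\sum_iW_i\Im\Phi(tq_i(g))$.
\item[(E2)] The sums $\sum_iW_i$ and $\sum_iG_i(\nu_i)$ are within $\eps\tau n$ of
the sums of their conditional means given the past. The past consists of
$\hat p$ and blocks 1--7 of the earlier units.
\item[(E3)] The empirical law $\hat p_I$ of the first draws of the inliers
satisfies $|\hat p_I(gg')-\theta(gg')|\le\tau/2$ for all $g=g_{AB}$ and
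$g'=g_{\tilde A\tilde B}$.
\item[(E4)] For every $A\in\cN$, $\bar\chi(A)$ and $\Im\bar\varphi(A)$ are within
$\eps$ of $\frac1n\sum_i\Psi(t'q_i(f_A))$ and $\frac1n\sum_i\Im\Phi(t'q_i(f_A))$.
\end{enumerate}
Blocks 5--7 of unit $i$ are independent of the pair formed by $W_i$ and the
past. By the Azuma--Hoeffding inequality, (E1)--(E3) fail with probability at
most $C16^de^{-R/C}$. The family $\cN$ is independent of blocks 8--10, so (E4)
fails with probability at most $4\cdot2^{4/\tau^4}\exp(-Re^{-3/\tau}/C)$. By
\eqref{eq:R}, the total is at most $R^{-3}$ if $C_0$ is large. Assume from now on
that (E1)--(E4) hold.

\emph{Proof of (a).} At least $n/4$ inliers have $W_i=1$, and $\Psi\ge0$. By
\eqref{eq:rep}, (E1) and (E4),
\[
\tfrac14\Psi\big(t\theta(g_{AA'})\big)\le(2C_1+1)\eps\tau,\qquad
\tfrac34\Psi\big(t'\theta(f_{A'})\big)\le(C_1+1)\eps .
\]
We have $(bt)^2=b$ and $(bt')^2=b/\tau$. As $\eps_0$ is small,
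Lemma~\ref{lem:fourier} shows that $|\theta(g_{AA'})|$ and $|\theta(f_{A'})|$ are
$\lesssim(\eps\tau/b)^{1/2}$. Since
$\theta(A)-c_A=\theta(f_{A'})+2\theta(g_{AA'})$, (a) follows.

\emph{Proof of (b): acceptance.} For any law $p$ we have
$\|K_\nu\|_p^2=\E[p(gg')^2]$, where $g,g'$ are independent with law $\nu$. Since
$\hat p_I\le\frac43\hat p$, event (E3) and Minkowski's inequality give
$\|K_\nu\|_\theta\le\frac43\tau+\frac12\tau\le2\tau$ on $\cV$.

Let $\lambda_i,h_i$ be the quantities of Lemma~\ref{lem:filter} for $K_{\nu_i}$ and
$q_i$. An inlier has $h_i\le2\gamma$ and
$\lambda_i=b^2\E_{\nu_i}[\theta(g)^2]\le\eps\gamma$. It therefore passes the filter
with conditional probability at least $0.9$, and (E2) gives $\sum_iW_i\ge n/2$.
By Lemmas~\ref{lem:fourier} and~\ref{lem:filter},
\[
\E[G_i(\nu_i)\mid\text{past}]\le\frac{2\lambda_i}b\,\Pb(W_i=1\mid\text{past})\le
\begin{cases}2\eps\tau&\text{for an inlier,}\\1040\,\tau&\text{for an outlier.}\end{cases}
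\]
With (E2), \eqref{eq:regret} and $R\ge d$, this gives $\hat M\le C_1\eps\tau$ for a
universal $C_1\ge5$, which we now fix. Finally, $\Psi\le2$ and
$\Psi(t'\theta(f_A))\le2\eps$, so $\bar\chi(A)\le5\eps$ by (E4). Thus $c$ is accepted.

\emph{Proof of (b): the update.} Put $y'=bt'\theta(f_{A'})$, so that
$y'^2\le\eps$. By Lemma~\ref{lem:fourier} and (E4),
$|\Im\bar\varphi(A')-y'|\le5\eps$. So the second term of \eqref{eq:update} is within
$5\eps(\tau/b)^{1/2}$ of $\theta(f_{A'})$.

Next put $g=g_{AA'}$ and $y=bt\theta(g)$, so that $y^2\le\eps\tau$. An inlier has
$|\Im\Phi(tq_i(g))-y|\le2\eps\tau$. For the set $O$ of outliers, the
Cauchy--Schwarz inequality, (E1) and \eqref{eq:rep} give
\[
\frac1n\sum_{i\in O}W_i|\Im\Phi(tq_i(g))|
\lesssim\Big(\frac\eps n\sum_iW_i\Psi(tq_i(g))\Big)^{1/2}\lesssim\eps\sqrt\tau .
\]
Also $\eps|y|\le\eps\sqrt\tau$. Using (E1) again, we get
$|\frac1n\sum_iW_i(\Im\varphi_{t,i}(g)-y)|\lesssim\eps\sqrt\tau$. Since
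$\sum_iW_i\ge n/2$, the third term of \eqref{eq:update} is within
$C\eps(\tau/b)^{1/2}$ of $2\theta(g)$. This proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}

Write $\eps_*$ for the true rate and $L_*$ for the corresponding $L$. We may assume
$\eps_*\ge\eps_0n^{-1/2}$, since this changes the claimed bound by a constant
factor only. Let $m_0$ be a universal constant, fixed below.

\emph{The case $m<m_0$.} Let $\hat Q_A(c)$ be the average over the units of the
product in \eqref{eq:two}. Apply Hoeffding's inequality to the coefficients of
this polynomial in $c$. With the required probability, $\hat Q_A(c)$ is within
$x=C(d/n)^{1/2}$ of $\frac1n\sum_i(q_i(A)-c)^2$ for all $A$ and all $c\in[0,1]$. Let
$\hat c_A$ minimize $\hat Q_A$ on $[0,1]$, and put
$\hat r^2=\frac43(\max_A\hat Q_A(\hat c_A)+x)_+$. Then (a) holds. So does (b), because
$\hat Q_A(\hat c_A)\le\hat Q_A(\theta(A))\le\eps_*+x$. From now on $m\ge m_0$.

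\emph{A default region.} Let $c^{\rm med}_A$ be a median of the $n$ frequencies of
$A$. If it differs from $\theta(A)$ by more than $u/\sqrt m$, so do the frequencies
of at least $n/4$ inliers. For $u\ge1$ this has probability at most
$2^n(2e^{-2u^2})^{n/4}$. Hence
\begin{equation}\label{eq:med}
\|c^{\rm med}-\theta\|\le C\big((1+d/n)/m\big)^{1/2},
\end{equation}
except with probability $10^{-4}d^{-2}$.

\emph{Admissible pairs.} Call $(\eps,\tau)$ admissible if $\eps_0/\eps$ and $1/\tau$
belong to $\{1,2,4,\dots\}$, if $m\tau\ge m_0$, and if \eqref{eq:R} holds. For each
such pair put $\gamma=\lfloor m\tau/m_0\rfloor$ and $\tau=2^{-J}$, and carry out the
following two steps on disjoint draws.

First compute a pilot $c^0$ from $3b'$ draws per unit, where $b'=C_3\gamma$ and $C_3$
is a large integer. Let $c^0_A$ minimize the Kolmogorov distance between
$\operatorname{Bin}(3b',c^0_A)$ and the empirical law of the $n$ counts of $A$. Suppose
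$\eps_*\le\eps$, and apply the Dvoretzky--Kiefer--Wolfowitz inequality to the
inliers. Except with probability $2^{d+1}e^{-n\eps^2}\le R^{-3}$, the laws
$\operatorname{Bin}(3b',c^0_A)$ and $\operatorname{Bin}(3b',\theta(A))$ are within
Kolmogorov distance $4\eps$ for all $A$. Their likelihood ratio is monotone, so the
two corresponding laws of Bernoulli sequences are within $4\eps$ in total
variation. With block size $b'$ and $t=b'^{-1/2}$, the statistic
$\chi_t(\one_A-c^0_A)$ is bounded by $6$. Its means under these two laws are $0$ and
$\Psi(t(\theta(A)-c^0_A))$, so the latter is at most $48\eps$. For large $C_3$,
Lemma~\ref{lem:fourier} gives $\|c^0-\theta\|\le(\eps/\gamma)^{1/2}$.

Then, for $j=0,\dots,J$, apply Lemma~\ref{lem:round} to $c^j$, conditionally on the
draws already used, with parameters $\eps$, $\tau_j=2^{-j}$ and $b_j=\gamma2^j$. Call
the output $c^{j+1}$. Condition \eqref{eq:R} holds in each round because
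$\tau_j\ge\tau$. In total we use at most $(3C_3+22)\gamma/\tau$ draws, which is at most
$m$ for $m_0=3C_3+22$. If the last round accepts, the pair \emph{proposes} the center
$c^J$ and the radius
\[
C_2(\eps\tau/b_J)^{1/2}\asymp(\eps\tau/m)^{1/2}.
\]
Let $(\hat c,\hat r)$ be the proposal of smallest radius, counting \eqref{eq:med} as
a proposal.

\emph{Coverage.} By Lemma~\ref{lem:round}(a), a pair makes a false proposal with
probability at most $R^{-3}$. The values of $R$ are at least $C_0d$ and lie in a
geometric progression of ratio $4$. Each value arises from at most $\log R$ pairs,
because $1/\tau\le\log R$. For large $C_0$ these probabilities sum to at most
$10^{-4}d^{-2}$. This proves (a).

\emph{Size.} Consider an admissible pair with $\eps\ge\eps_*$. If
$\|c^j-\theta\|\le2^{-j}(\eps/\gamma)^{1/2}$, then Lemma~\ref{lem:round}(b) shows that
round $j$ accepts and that
\[
\|c^{j+1}-\theta\|\le C_2\eps2^{-j}\gamma^{-1/2}\le2^{-j-1}(\eps/\gamma)^{1/2},
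\]
as $\eps_0$ is small. By induction, except with probability $3R^{-3}$, the pair makes
a proposal and
\begin{equation}\label{eq:est}
\|c^{J+1}-\theta\|\lesssim\eps(\tau/m)^{1/2}.
\end{equation}

It remains to find a good pair. Put $K_0=\max(m_0,2C_0)$. Start from the smallest
grid values $\eps\ge\eps_*$ and $\tau\ge\min(1,K_0/L_*)$. Double $\tau$ until it equals
$1$, then double $\eps$ until it equals $\eps_0$, and stop as soon as
$R\ge\max(C_0d,e^{C_0})$. If this never happens, then $d\gtrsim n$ and \eqref{eq:med}
gives (b). Otherwise the final pair is admissible. This is clear if $\tau=1$. If
$\tau<1$, then $L_*\ge K_0/\tau$, so $m\tau\ge m_0$ and
$R\ge\tau^2(e^{2C_0/\tau}-e)\ge e^{C_0/\tau}$. The stopping rule gives
$\eps\tau\lesssim\eps_*/L_*+(d/n)^{1/2}$, which proves (b). \qed

\medskip
For the final pair, either $\eps\le2\eps_*$, or else $\tau=1$ and
$\eps\lesssim(d/n)^{1/2}$. So when $\eps_*$ is known and $m\ge m_0$, \eqref{eq:est} or
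\eqref{eq:med} provides an estimator whose error, with probability $0.99$, is
\begin{equation}\label{eq:est2}
\lesssim m^{-1/2}\big\{(d/n)^{1/2}+\eps_*^{1/2}(d/n)^{1/4}+\eps_*L_*^{-1/2}\big\}.
\end{equation}
We use this only in Appendix~\ref{app:gauss}.

\section{Upper bounds over the sparse simplex}\label{app:up}

\subsection{The Hellinger distance on a given alphabet}

The next lemma uses $D$ draws to magnify a small mean by a factor of order $D^2$,
while keeping the expectation bounded under every law.

\begin{lemma}\label{lem:amp}
There is a universal $\kappa\in(0,1/2]$ with the following property. For every
integer $D\ge1$ and every function $|\xi|\le2$, there is a statistic $S$ of $D$
independent draws such that $|S|\le3^D$ and, for every law $q$,
\[
F(q):=\E_qS\in[-1,1],\qquad \E_qS^2\le e^{CD}q(\xi^2).
\]
If moreover $q(\xi^2)\le9\delta$ and $|q(\xi)|\le2\delta$, where $D=1$ or
$D^2\delta\le1$, then
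\[
|F(q)-\kappa D^2q(\xi)|\le\kappa D^2\delta/10 .
\]
\end{lemma}

\begin{proof}
For $D=1$ take $S=\kappa\xi$. Let $D\ge2$, $f=\kappa D\xi$ and
$u=(1-\ii f)/(1+\ii f)$, so that $|u|=1$. On the open unit disc, the function
\[
\Lambda_q(z)=\int\frac{1-zu}{1+zu}\,dq=1+2\sum_{j\ge1}(-z)^jq(u^j)
\]
has positive real part, and hence so has its reciprocal. By Herglotz's theorem
there is a probability measure $\sigma$ on $(-\pi,\pi]$ with
\begin{equation}\label{eq:herg}
\frac1{\Lambda_q(z)}=\int\frac{1+ze^{\ii\alpha}}{1-ze^{\ii\alpha}}\,d\sigma(\alpha).
\end{equation}
Comparing the coefficients of $z^D$ gives
\[
2\int e^{\ii D\alpha}d\sigma
=(-1)^D\sum_{r=1}^D\ \sum_{\substack{j_1+\dots+j_r=D\\ j_1,\dots,j_r\ge1}}
(-2)^r\prod_{a=1}^rq(u^{j_a}).
\]
On the right, replace $q(u^{j_a})$ by $u(X_a)^{j_a}$, and let $S$ be $-1/4$ times the
imaginary part of the result. Then $F(q)=-\frac12\int\sin(D\alpha)\,d\sigma$. The
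coefficients are real, and their absolute values sum to $2\cdot3^{D-1}$. Each
product has modulus one and is within $2D\sum_a|f(X_a)|$ of $1$. This gives the
bounds on $|S|$ and $\E_qS^2$.

Now evaluate \eqref{eq:herg} at $z=(D-1)/(D+1)$. Put $\rho=1-D^{-2}$ and
$y=D\tan(\alpha/2)$. A direct computation gives $D\Lambda_q(z)=1+\rho\zeta$, and shows
that the right side of \eqref{eq:herg} equals $D(1-\rho Y)$, where
\[
\zeta=D^2\int\frac{\kappa^2\xi^2+\ii\kappa\xi}{1+\kappa^2\xi^2}\,dq,\qquad
Y=\int\frac{y^2-\ii y}{1+y^2}\,d\sigma .
\]
(The last integrand is $1$ at $\alpha=\pi$.) Thus $Y=\zeta/(1+\rho\zeta)$. Since
$\Re\zeta\ge0$, it follows that $|Y-\zeta|\le|\zeta|^2$. The assumptions give
$|\zeta-\ii\kappa D^2q(\xi)|\lesssim\kappa^2D^2\delta$ and
$|\zeta|^2\lesssim\kappa^2D^2\delta$. Hence
\[
|Y-\ii\kappa D^2q(\xi)|\lesssim\kappa^2D^2\delta .
\]
Finally, $|\frac12\sin(D\alpha)-\frac y{1+y^2}|\lesssim\frac{y^2}{1+y^2}$. This is trivial
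for $|y|\ge1$, and for $|y|\le1$ it follows from $D\alpha=2y+O(|y|^3)$. Therefore
$|F(q)-\Im Y|\lesssim\Re Y\lesssim\kappa^2D^2\delta$. It remains to take $\kappa$ small.
\end{proof}

\begin{lemma}\label{lem:test}
There are universal constants $K,C_4$ with the following property. Let
$a=m\,d_\He^2(\theta_1,\theta_2)>0$. If $a\le50$, let $D$ be an integer with
$1\le D\le m/2$ such that $D=1$ or $Da\le1$. Put
\[
\mathcal E=\exp(-na^2e^{-C_4D})\quad\text{if }a\le50,\qquad
\mathcal E=\exp(-na/64)\quad\text{if }a>50 .
\]
There is a test, whose positive outcome we call ``$\theta_2$ refutes $\theta_1$'',
such that the following holds under PC at rate $\eps\le1/4$.
\begin{enumerate}
\item[(1)] If $m\,d_\He^2(\theta,\theta_1)\le a/K$, refutation has probability at most
$\mathcal E$.
\item[(2)] If $m\,d_\He^2(\theta,\theta_2)\le a/K$, and if $a>50$ or $\eps\le(Da)^2/K$,
refutation has probability at least $1-\mathcal E$.
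\end{enumerate}
\end{lemma}

\begin{proof}
Let $a>50$ and $K\ge16$. The Hellinger balls of radius $d_\He(\theta_1,\theta_2)/4$
about $\theta_1$ and $\theta_2$ are convex, and the affinity between their members is
at most $1-a/(8m)$. By the theorem of Le Cam and Birg\'e \cite[Chapter 16]{LC}, some
test based on $m$ draws separates the two balls with both error probabilities at
most $e^{-a/8}$. Take a majority vote of the units. It errs only if at least $n/4$
inliers err, which has probability at most $2^ne^{-na/32}\le\mathcal E$.

Let $a\le50$. Treat each group of $g=\lfloor m/(2D)\rfloor$ draws as a single draw.
Put $P_j=\theta_j^{\otimes g}$, $\Theta=\theta^{\otimes g}$ and, with $0/0=0$,
\[
\psi=\frac{P_1-P_2}{P_1+P_2},\qquad \xi=\psi-P_2(\psi),\qquad
\delta=P_1(\psi)-P_2(\psi)=P_1(\psi^2)+P_2(\psi^2).
\]
We have $d_\He^2(P_1,P_2)\le\delta\le2d_\He^2(P_1,P_2)$ and
$d_\He^2(P_1,P_2)=2-2(1-\frac a{2m})^g$. Thus $a/D\lesssim\delta\le a/D$.

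In case $(j)$, the distance $h=d_\He(\Theta,P_j)$ satisfies $h^2\lesssim\delta/K$. The
triangle and Cauchy--Schwarz inequalities give
\[
\Theta(\psi^2)^{1/2}\le\sqrt\delta+h,\qquad
|\Theta(\psi)-P_j(\psi)|\le h(2\sqrt\delta+h).
\]
For large $K$ we get $\Theta(\xi^2)\le9\delta$ and
$|\Theta(\xi)-P_j(\xi)|\le\delta/10$. Put $\beta=\kappa D^2\delta\asymp Da$. By
Lemma~\ref{lem:amp}, $F(\Theta)\ge0.8\beta$ in case (1), and $|F(\Theta)|\le0.2\beta$ in
case (2).

Let $Z_i$ be the product of two copies of $S$ computed from disjoint groups of unit
$i$. Then $|Z_i|\le9^D$ and $\E Z_i=F(q_i^{\otimes g})^2\in[0,1]$. For an inlier,
$\E Z_i^2\le e^{CD}\beta^2$. Choose $\omega=e^{-C'D}$, with $C'$ universal and so large that
$\omega81^D\le1/2$ and $2\omega e^{CD}\le1/20$. Declare refutation when
\[
\prod_i(1-\omega Z_i)\ge\exp(-\omega n\beta^2/4).
\]
In case (1), the product has mean at most $\exp(-0.48\,\omega n\beta^2)$. In case (2), we
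use $(1-x)^{-1}\le1+x+2x^2$ for $x\le1/2$. It bounds $\E(1-\omega Z_i)^{-1}$ by
$\exp(\omega\beta^2/10)$ for an inlier, and by $e^{2\omega}$ for an outlier. Moreover,
$\eps\le\beta^2/40$ for large $K$. In both cases Markov's inequality bounds the
probability of error by $\exp(-\omega n\beta^2/10)$, which is at most $\mathcal E$ for
large $C_4$.
\end{proof}

\begin{proposition}\label{prop:hell}
Suppose that there are at most $k$ symbols and that $m\ge2$. There is a region,
which does not use $\eps$, for which each of the following holds with probability at
least $1-10^{-3}k^{-2}$. If there are at most $n/4$ outliers, the region contains
$\theta$. If there are at most $\eps n$ outliers and $\eps\le\eps_0$, all its points
$\theta'$ satisfy
\[
m\,d_\He^2(\theta',\theta)\lesssim\frac kn+\Big(\frac kn\Big)^{1/2}
+\frac{\sqrt\eps}{\ell_k},\qquad \ell_k=\min\{m,\log(e+n\eps/k)\}.
\]
\end{proposition}

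\begin{proof}
Put $\eta^2=C_5(k/n+\sqrt{k/n})$, with $C_5$ large. Take a maximal $\eta$-separated
subset of the simplex for the metric $\sqrt m\,d_\He$. Apply Lemma~\ref{lem:test} to each
ordered pair of net points with $a\ge K\eta^2$, using
\[
D=\max\Big\{1,\Big\lfloor\min\Big(\frac m2,\frac1a,
\frac{\log(na^2/k)}{2C_4}\Big)\Big\rfloor\Big\}.
\]
The region is the union of the closed $\eta$-balls about the unrefuted net points.

With this choice, $\log(1/\mathcal E)\gtrsim a\min(\sqrt{nk},n)\ge C_5ka/\eta^2$. Let
$\theta^\circ$ be a net point within $\eta$ of $\theta$. The metric is Euclidean in the
coordinates $\sqrt\theta$, so at most $(1+2\sqrt x)^k$ net points lie within $\eta\sqrt x$
of $\theta^\circ$. Hence, for large $C_5$, the sum of $\mathcal E$ over the points tested
against $\theta^\circ$ is at most
\[
\sum_{x\ge1}(1+2\sqrt{x+1})^ke^{-C_5kx/C}\le10^{-3}k^{-2}.
\]
By (1), $\theta^\circ$ is unrefuted with the stated probability. This proves coverage.

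Now let $a\ge C(\eta^2+\sqrt\eps/\ell_k)$, with $C$ large. Then
$na^2/k\ge C^2(1+n\eps/(k\ell_k^2))$, so $\log(na^2/k)\ge\ell_k/2$. It follows that
$Da\gtrsim\min(1,\ell_ka)$, and so $(Da)^2\ge K\eps$ when $\eps_0$ is small. By (2), with the
stated probability $\theta^\circ$ refutes every net point at such a distance from it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}

\emph{The $\Lt$ distance.} For each $A\subset\{1,\dots,k\}$, Theorem~\ref{thm:gen} with
$\cA=\{A\}$ and $d=1$ gives an interval $I_A$ for $\theta(A)$. Let $\hat{\mathcal C}$ consist
of the $\theta'$ such that $\theta'(A)\in I_A$ for at least $95\%$ of the sets $A$. By
Markov's inequality, $\theta\in\hat{\mathcal C}$ with probability at least $0.98$. Likewise,
with probability at least $0.98$, at least $95\%$ of the intervals have length
$\lesssim r_\Lt$. On this event, the difference $x$ of two points of $\hat{\mathcal C}$
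satisfies $|x(A)|\lesssim r_\Lt$ for at least $85\%$ of the sets.

For uniform $A$, the variable $2x(A)$ is a Rademacher sum with coefficients $x_j$,
because $\sum_jx_j=0$. By the Paley--Zygmund inequality, its modulus is at least
$\|x\|_2/2$ with probability at least $3/16>0.15$. Hence $\|x\|_2\lesssim r_\Lt$.

\emph{Reduction of the alphabet.} For the other two distances, set aside the first
$N=\lfloor n/2\rfloor$ units. Let $\pi(S)$ be the fraction of them that have a draw outside
$S$. For $j\ge1$, let $S_j$ minimize $\pi$ among the sets of at most $j$ symbols.

Merge the symbols outside $S_j$ into one. To the remaining units apply
Theorem~\ref{thm:gen} with all subsets and $d=j+1$ (for $\TV$), or
Proposition~\ref{prop:hell} with $k=j+1$ (for $\He$). Let $\hat{\mathcal C}_j$ be the set of
$\theta'\in\Delta^{k-1}$ whose merged version $\bar\theta'$ lies in the resulting region,
and put $\hat{\mathcal C}=\bigcap_j\hat{\mathcal C}_j$. The contamination rate of the
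remaining units is at most twice the overall rate. Conditioning on the first $N$
units and summing over $j$ shows that $\hat{\mathcal C}$ is honest.

To bound the diameter we use the elementary inequalities
\begin{equation}\label{eq:merge}
d_\TV(\theta',\theta)\le d_\TV(\bar\theta',\bar\theta)+\theta(S_j^c),\qquad
d_\He^2(\theta',\theta)\lesssim d_\He^2(\bar\theta',\bar\theta)+\theta(S_j^c).
\end{equation}
Let $\pi_I(S)$ be the contribution of the inliers to $\pi(S)$. We claim that, with
probability at least $0.98$,
\begin{equation}\label{eq:miss}
m\,\theta(S^c)\lesssim\pi_I(S)+s/n\qquad\text{for all $S$ with }\pi_I(S)\le1/4 .
\end{equation}
Fix a subset $B$ of the support of $\theta$, and put $x=m\theta(B)$. At least $3N/4$ of the
first $N$ units are inliers, and each of them hits $B$ with probability at least
$1-e^{-x}$. If $x\le8$, Chernoff's bound shows that at least $Nx/24$ inliers hit $B$,
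except with probability $e^{-Nx/96}$. If $x>8$, more than $N/4$ inliers hit $B$, except with
probability $2^Ne^{-Nx/2}\le e^{-Nx/96}$. A union bound over the at most $2^s$ sets $B$ with
$x\ge Cs/n$ proves \eqref{eq:miss}.

The support of $\theta$ competes in the definition of $S_s$, so $\pi(S_s)\le3\eps$. Adding
the support to $S_j$ shows that $\pi(S_{j+s})\le\pi(S_j)-\pi_I(S_j)$. By telescoping, for each
integer $J\ge1$ some $j\in\{s,2s,\dots,Js\}$ has $\pi_I(S_j)\le3\eps/J$. This $j$ depends on
the data only through the first $N$ units, and it satisfies
\begin{equation}\label{eq:miss2}
m\,\theta(S_j^c)\lesssim\eps/J+s/n .
\end{equation}

\emph{Total variation.} Take $J=1$. Theorem~\ref{thm:gen} gives
$d_\TV(\bar\theta',\bar\theta)\lesssim r_\TV$ on $\hat{\mathcal C}_s$. Since $L\le m$ and
$s\le n$, also $(\eps+s/n)/m\lesssim r_\TV$. Conclude by \eqref{eq:merge} and
\eqref{eq:miss2}.

\emph{Hellinger.} Take $J=\lceil\ell\rceil$, so that $j+1\le3s\ell$. From
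$\ell^3\lesssim1+n\eps/s$ we get
\[
(s\ell/n)^{1/2}\lesssim(s/n)^{1/2}+\sqrt\eps/\ell\lesssim1 .
\]
From $\ell\le\log(e+n\eps/s)$ we get $\log(e+n\eps/(3s\ell))\gtrsim\ell$. So
Proposition~\ref{prop:hell} gives $d_\He(\bar\theta',\bar\theta)\lesssim r_\He$ on
$\hat{\mathcal C}_j$. Conclude again by \eqref{eq:merge} and \eqref{eq:miss2}. \qed

\section{Lower bounds over the sparse simplex}\label{app:low}

We prove Theorem~\ref{thm:low} by three constructions. In each of them we apply
Lemma~\ref{lem:red}, using the fact that $\chi^2\le1$ implies $d_\TV\le1/2$. All reference
parameters are $s$-sparse.

Let $u$ be uniform on $\{1,\dots,2r\}$. For $v\in\{\pm1\}^r$ put $h_v(2j-1)=v_j$ and
$h_v(2j)=-v_j$. Then $u(h_v)=0$ and $u(h_vh_{v'})=o$, where $o=\langle v,v'\rangle/r$. Let
$v,v'$ be independent and uniform. Suppose that
\begin{equation}\label{eq:ingster}
\int\frac{dP_v\,dP_{v'}}{dP_0}\le1+\frac r{10n}\,o^2 .
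\end{equation}
Then $1+\chi^2(\E_vP_v^{\otimes n}\,\|\,P_0^{\otimes n})\le\E e^{ro^2/10}\le(0.8)^{-1/2}$,
because $\sqrt r\,o$ is $1$-sub-Gaussian. So \eqref{eq:ingster} suffices.

\subsection{The terms that do not involve $\eps$}\label{sec:spike}

Let $p\le1/2$, $\beta\le1$ and $\alpha=p(\beta/m)^{1/2}$. Let $x$ equal $\alpha$ with probability
$1-p$, and $-\alpha(1-p)/p$ otherwise. Then $\E x=0$, and
$|\E x^l|\le p(\beta/m)^{l/2}$ for $l\ge2$. Take $P_0=u^{\otimes m}$ and
$P_v=\E_x[(u(1+xh_v))^{\otimes m}]$, with reference parameters $u$ and $u(1+\alpha h_v)$. Then
\begin{equation}\label{eq:spike}
\int\frac{dP_v\,dP_{v'}}{dP_0}=\sum_{l\ge0}\binom ml(\E x^l)^2o^l\le1+p^2\beta^2o^2 .
\end{equation}
With $p=1/800$ and $\beta=(r/n)^{1/2}$, condition \eqref{eq:ingster} holds. The separation in
total variation is $\alpha/2\asymp m^{-1/2}(r/n)^{1/4}$. Take $r=\lfloor s/2\rfloor$ for $\TV$,
and also for $\He$, since $d_\He\ge d_\TV$. Take $r=1$ for $\Lt$.

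\subsection{The contamination term for $\TV$ and $\Lt$}\label{sec:mom}

\begin{lemma}\label{lem:mom}
Let $D\ge2$, $0<p\le p'\le1/2$ and $x=\sqrt{pp'}/(2D)$. There are laws $G,G'$ on $[-1,1]$ such
that $\pi=(1-p)\delta_0+pG$ and $\pi'=(1-p')\delta_x+p'G'$ have the same first $D$ moments.
\end{lemma}

\begin{proof}
Otherwise the two compact convex sets of moment vectors are strictly separated. After
an affine normalization, this gives a polynomial $T$ of degree at most $D$, with
$T([-1,1])=[0,1]$, such that $(1-p)T(0)+p<(1-p')T(x)$. In particular $T(x)>T(0)$, and
\[
T(x)-T(0)>p(1-T(x))+p'T(x)\ge\max\{p,p'T(x)\}\ge\sqrt{pp'T(x)} .
\]
The Bernstein--Szeg\H o inequality, applied to $2T-1$, states that
$(1-y^2)T'(y)^2\le D^2T(y)(1-T(y))$ on $[-1,1]$. So $\sqrt T$ is $D$-Lipschitz on $[0,1/2]$.
This yields $T(x)-T(0)\le2Dx\sqrt{T(x)}=\sqrt{pp'T(x)}$, a contradiction.
\end{proof}

Take $p=\eps/100$, $p'=1/800$, $D=\min\{m,\lceil\log_2(4+n\eps^2)\rceil\}\asymp L$ and
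$w=(D/(8m))^{1/2}$. Give a unit the parameter $\frac12(1+wy,1-wy)$, where $y\sim\pi$ under $P_0$
and $y\sim\pi'$ under $P_1$. Both laws have second moment at most $p$, so their moments of
order $l>D$ differ by at most $2p$. Also $P_0\ge\frac12u^{\otimes m}$, with $r=1$. Expanding as in
\eqref{eq:spike} and using $\binom ml\le(em/l)^l$, we get
\[
\chi^2(P_1\|P_0)\le8p^2\sum_{l>D}\binom mlw^{2l}\le8p^22^{-D}\,\one\{D<m\}\le\frac1{1000n}.
\]
Lemma~\ref{lem:red} applies, with a separation of order $wx\asymp(\eps/(mL))^{1/2}$ in both
distances.

\subsection{The contamination term for the Hellinger distance}

Use a frequent symbol $0$ and the rare symbols $1,\dots,2r$, where
$r=\lfloor(s-1)/2\rfloor$. Put $p=\eps/100$, $p'=1/1600$ and
\[
D=\min\{m,\lceil\log_2(4+n\eps/r)\rceil\}\asymp\ell,\qquad
w=\frac D{4em},\qquad y=\frac{\sqrt p\,w}{4eD^2}.
\]
Let $\theta_{x,v}=(1-y)\delta_0+y\,u(1+xh_v)$. The reference parameters are
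$\theta_0=\theta_{0,v}$ and $\theta_v=\theta_{p',v}$. They satisfy
$d_\He^2(\theta_0,\theta_v)\asymp y\asymp\sqrt\eps/(m\ell)$, which is the required separation.
Let $x$ equal $p'$ with probability $1-p'$, and $-(1-p')$ otherwise. Its moments $\mu_K$
satisfy $\mu_1=0$ and $|\mu_K|\le1$.

\emph{Signed measures.} By Markov's inequality for polynomials,
$\|T'\|_\infty\le(2D^2/w)\|T\|_\infty$ on $[0,w]$ whenever $\deg T\le D$. By the Hahn--Banach
theorem, for $2\le K\le D$ there is therefore a signed measure $\lambda_K$ on $[0,w]$, of total
variation at most $(2D^2/w)^K$, that maps each such $T$ to its coefficient of degree $K$. Put
\[
\nu_K=-p_0\,\mu_K\,y^K\frac{K^K}{K!}\,\lambda_K\quad(2\le K\le D),\qquad\nu_K=0\quad(K>D),
\]
where $p_0\in(0,1]$ is determined by $p_0+\sum_K\|\nu_K\|=1$. Then
$\|\nu_K\|\le(\sqrt p/2)^K$, so $\sum_K\|\nu_K\|\le p$.

\emph{The laws of a unit.} A unit has type $0$ with probability $p_0$, and type $K\ge2$ with
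probability $\|\nu_K\|$.
\begin{itemize}
\item A unit of type $0$ has parameter $\theta_0$ under $P_0$. Under $P_v$ it has parameter
$\theta_{x,v}$, with $x$ random as above.
\item A unit of type $K$ has parameter $(1-a)\theta_0+\frac aK\sum_{t=1}^K\delta_{j_t}$, where
$a\sim|\nu_K|/\|\nu_K\|$. Under $P_0$, the \emph{atoms} $j_1,\dots,j_K$ have law $u^{\otimes K}$.
Under $P_v$, given $a$, they have density $1+\frac{d\nu_K}{d|\nu_K|}(a)\prod_th_v(j_t)$ with
respect to $u^{\otimes K}$.
\end{itemize}
The probability of an outlier is at most $p$ under $P_0$, and at most $p+p'\le1/800$ under
$P_v$.

\emph{A more informative observation.} Partition the positions of the rare draws of a unit
into clusters. The draws produced by the same index $t$ form one cluster, and every other rare
draw is a cluster by itself. Reveal this partition $\Pi$ and the symbol $z_B$ of each cluster
$B$, but not which clusters come from atoms. The data are a function of $(\Pi,z)$, so it
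suffices to verify \eqref{eq:ingster} for the laws of $(\Pi,z)$.

The law $\Pb(\Pi)$ is the same under $P_0$ and all the $P_v$. Under $P_0$, given $\Pi$, the $z_B$
are independent with law $u$. Under $P_v$,
\begin{equation}\label{eq:expand}
P_v(\Pi,z)=\prod_{B\in\Pi}u(z_B)\,
\Big\{\Pb(\Pi)+\sum_{T\subset\Pi,\ |T|\ge2}c(\Pi,T)\prod_{B\in T}h_v(z_B)\Big\}.
\end{equation}
Here $c(\Pi,T)=0$ unless all the clusters outside $T$ are singletons. If there are $N'$ such
singletons, and $T$ consists of $K$ clusters covering $N$ draws, then
\begin{equation}\label{eq:coef}
c(\Pi,T)=y^{N'}(1-y)^{m-N-N'}
\Big\{p_0\mu_Ky^K\one\{N=K\}+\frac{K!}{K^N}\int a^N(1-a)^{m-N}d\nu_K(a)\Big\}.
\end{equation}
The first term comes from type $0$, by expanding $\E_x\prod_B(1+xh_v(z_B))$. The second comes
from type $K$. Indeed, the perturbation of the density of the atoms integrates to zero unless
all $K$ atoms are drawn, and then they can be matched with the clusters of $T$ in $K!$ ways.

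\emph{Cancellation.} Let $K\le D$. Since $N\ge K$, the coefficient of $a^K$ in $a^N(1-a)^{m-N}$ is
$\one\{N=K\}$. So, in \eqref{eq:coef}, the monomials of degree at most $D$ cancel the first term
exactly.

Now sum $|c(\Pi,T)|$ over all pairs $(\Pi,T)$. For fixed $T$, the factors
$y^{N'}(1-y)^{m-N-N'}$ sum to one. For given $K$ and $N$ there are at most $\binom mNK^N/K!$ choices
of $T$, and exactly $\binom mK$ when $N=K$. Since
$\sum_N\binom mN\binom{m-N}{l-N}=2^l\binom ml$, we obtain
\[
\sum_{\Pi,T}|c(\Pi,T)|\le\sum_{K>D}\binom mKy^K
+\sum_{K=2}^D\|\nu_K\|\sum_{l>D}\binom ml(2w)^l
\le2p\,2^{-D}\one\{D<m\}\le\frac r{50n}.
\]
By \eqref{eq:expand}, $c(\Pi,T)/\Pb(\Pi)$ is the conditional mean under $P_v$ of the sign
$\prod_{B\in T}h_v(z_B)$. Hence $|c(\Pi,T)|\le\Pb(\Pi)$, and
\[
\int\frac{dP_v\,dP_{v'}}{dP_0}=1+\sum_{\Pi,T}\frac{c(\Pi,T)^2}{\Pb(\Pi)}\,o^{|T|}
\le1+\frac r{50n}\,o^2 .
\]
This is \eqref{eq:ingster}, and Theorem~\ref{thm:low} is proved. \qed

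\section{Proof for the Gaussian model}\label{app:gauss}

\emph{Upper bounds.} Let $Z_i$ be independent standard Gaussian vectors. The samples
$(X_i+Z_i)$ and $(X_i-Z_i)$ are independent. Each coordinate of the coordinatewise median
$\tilde\mu$ of the first sample lies within the range of the inliers. So
$\|\tilde\mu-\mu\|_2\le B$ with probability at least $0.99$, for some $B$ depending only on $n$
and $d$. We restrict both the region and the estimator to the ball of radius $B$ about
$\tilde\mu$.

Choose $m\ge\max\{m_0,B^2,\log(e+n)\}$. With further standard Gaussian vectors
$Z_{i1},\dots,Z_{im}$, whose average is $\bar Z_i$, put
\[
Y_{ia}=(2m)^{-1/2}(X_i-Z_i-\tilde\mu)+Z_{ia}-\bar Z_i .
\]
Given $\tilde\mu$, these vectors are independent, and
$Y_{ia}\sim\mathcal N((\mu_i-\tilde\mu)/\sqrt{2m},I_d)$. Let $\cA$ consist of the half-spaces
$\{y:\langle v,y\rangle\ge0\}$, where $v$ runs over a $1/2$-net of the unit sphere of size at most
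$5^d$. For an inlier, the probability of such a half-space is the standard normal distribution
function at $\langle v,\mu-\tilde\mu\rangle/\sqrt{2m}$. This function has derivative $\gtrsim1$ on
$[-1,1]$. So if two points of the ball give probabilities that differ by at most $\varrho$ on
$\cA$, they are within $C\sqrt m\,\varrho$ of each other. Theorem~\ref{thm:gen} and \eqref{eq:est2} now
give the two upper bounds.

\emph{Lower bounds.} In Section~\ref{sec:spike}, use the means $xv/\sqrt d$, with $r=d$ and
$\alpha=p\sqrt\beta$. In Section~\ref{sec:mom}, use the means $wy\,e_1$, with
$D=\lceil\log_2(4+n\eps^2)\rceil$ and $w^2=D/8$. The likelihood ratios of $\mathcal N(\mu,I_d)$ and
$\mathcal N(\mu',I_d)$ to $\mathcal N(0,I_d)$ have inner product $e^{\langle\mu,\mu'\rangle}$. So both
computations hold with $1/l!$ in place of $\binom ml$, and they give the lower bound on
$\mathfrak D$.

For $\mathfrak R$, the term $(d/n)^{1/2}$ is the classical bound without outliers. The two-point
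construction of Section~\ref{sec:mom}, with $p=p'=\eps/100$, gives the term
$\eps/\sqrt{\log(e+n\eps^2)}$.

For the last term, use Section~\ref{sec:spike} with $p=\eps/100$ and
$\beta=\min\{1,(d/(10n))^{1/2}/p\}$, so that \eqref{eq:ingster} holds. Let $E_v$ be the event that a
given estimator is at distance less than $\alpha/\sqrt2$ from $\alpha v/\sqrt d$. The events $E_v$ and
$E_{v'}$ are disjoint unless $o>0$. Writing $\Lambda_v=dP_v^{\otimes n}/dP_0^{\otimes n}$, we get
\[
\big(\E_vP_v^{\otimes n}(E_v)\big)^2
\le\int\big(\E_v[\Lambda_v\one_{E_v}]\big)^2dP_0^{\otimes n}
\le\E\big[e^{do^2/10}\one\{o>0\}\big]\le\tfrac12(0.8)^{-1/2}.
\]
The average probability of success is thus below $0.75$. If $\mathfrak R<\alpha/\sqrt2$, some estimator
would succeed with probability at least $0.89$. Hence
$\mathfrak R\gtrsim\alpha\asymp\min\{\eps,\eps^{1/2}(d/n)^{1/4}\}$. When this minimum equals $\eps$, we have
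$\eps^{1/2}(d/n)^{1/4}\le(d/n)^{1/2}$. So the lower bound holds in all cases. \qed

\end{document}
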